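# An Exact Infinite-Horizon Composition Theorem for Streaming CW-Privacy

Claude

*Autonomous unpublished manuscript*

## 1 Privacy Regions under an Information Bound

In this section, we summarize our results and describe the convex regions in which they are stated. All alphabets are finite and all logarithms are natural.

The manuscript [1] studies coupled-worlds privacy (CW-P) [2] when one mechanism is run repeatedly on a sliding window of i.i.d. rows. It assumes that changing the protected row and all the auxiliary rows changes each output probability by a factor of at most $e^\gamma$. It bounds the privacy loss of $t$ releases by $\epsilon_0+(t-1)\gamma$, where $\epsilon_0$ is the loss of one release.

We find the best guarantee that holds for all $t$ at once, when the secret is the value of a row and scrubbing overwrites that row with an arbitrary fixed value. The answer depends on $\gamma$ only through

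$$\kappa(\gamma)=\lambda-1-\ln\lambda,\qquad \lambda=\frac{\gamma}{1-e^{-\gamma}}.$$

1. **Upper bound (Theorem 1).** Any number of releases reveal at most $\kappa(\gamma)\le\gamma^2/8$ nats about any one row. This remains true given any value of the auxiliary information of [1], for every row that shares no window with the auxiliary rows.
2. **Matching lower bound (Theorem 2).** Every channel that reveals at most $\kappa(\gamma)$ nats about a row can be simulated, to any accuracy, from the outputs of some mechanism satisfying the assumptions. The mechanism is deterministic and reads only two blocks of its window, and $\epsilon_0$ can be arbitrarily small. Its block size, output alphabet and horizon depend on the accuracy.

Together these give the exact privacy region and the optimal $\delta$ for every $\epsilon$ (Theorem 3). For example, with fair-bit rows and $\gamma=0.01$, the rows in item 1 are $(1,\,4.3\cdot10^{-5})$-CW private forever. The bound of [1] passes $\epsilon=1$ after about 100 releases.

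**Earlier work.** The closest work is [1]. Composition with refreshed data goes back to [3]. Bai et al. [4] give collapse examples and conditions for linear composition of Pufferfish privacy, and Breutigam and Reischuk [5] obtain composition by partitioning the database. Optimal composition by regions is known for differential privacy [6], and passing from mutual information to $(\epsilon,\delta)$ is standard [7, 8]. We know of no earlier bound that is uniform in $t$ under the assumptions of [1], and of no matching construction.

### 1.1 Case of a general channel

Let $D$ be a distribution with full support on an alphabet $\mathcal A$, where $|\mathcal A|\ge2$. A channel $W=(W_s)_{s\in\mathcal A}$ has mutual information $I(D,W)$. As in [1, 6], two of its output laws define the region

$$R(W_s,W_{s'})=\{(W_s\cdot\chi,\ 1-W_{s'}\cdot\chi)\mid 0\le\chi\le1\},$$

where $\chi$ ranges over tests on the output. The channel is $(\epsilon,\delta)$-private if $a-e^\epsilon b\le\delta$ for every point $(a,1-b)$ of every such region.

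Let $\mathrm{kl}$ denote binary relative entropy. For $s\ne s'$, define

$$J_{s,s'}(a,b)=\min_{u\in[0,1]}\{D(s)\,\mathrm{kl}(a\|u)+D(s')\,\mathrm{kl}(b\|u)\},$$

$$R^*_{s,s'}=\{(a,1-b)\in[0,1]^2\mid J_{s,s'}(a,b)\le\kappa(\gamma)\}.$$

**Lemma 1.** *The union of $R(W_s,W_{s'})$ over all channels with $I(D,W)\le\kappa(\gamma)$ is $R^*_{s,s'}$.*

*Proof.* Apply the test $\chi$ to obtain a binary channel with acceptance probabilities $a_x$, $x\in\mathcal A$. By data processing,

$$I(D,W)\ge\min_u\sum_xD(x)\,\mathrm{kl}(a_x\|u)\ge J_{s,s'}(a_s,a_{s'}).$$

Conversely, given $(a,b)$, set $a_s=a$ and $a_{s'}=b$, and let every other $a_x$ equal the minimizer in $J_{s,s'}(a,b)$. This binary channel has mutual information $J_{s,s'}(a,b)$. ∎

### 1.2 Case of a locally private channel

Call a channel *$\gamma$-bounded* if $P(y|u)\le e^\gamma P(y|u')$ for all $y,u,u'$. The next lemma is due to Wang et al. [9], who also note that $\kappa(\gamma)\le\gamma^2/8$. Taylor expansion gives $\kappa(\gamma)\sim\gamma^2/8$ as $\gamma\to0$.

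**Lemma 2.** *A $\gamma$-bounded channel has mutual information at most $\kappa(\gamma)$ under every input distribution. For each $\rho<\kappa(\gamma)$, there are $\gamma'<\gamma$ and a $\gamma'$-bounded channel whose mutual information under uniform input exceeds $\rho$.*

*Proof.* Let $U$ be the input and fix a possible output $y$. Put $V=P(y|U)/\min_uP(y|u)\in[1,e^\gamma]$ and $\bar v=\mathbb EV$. By convexity, $V\ln V\le\lambda(V-1)$. The contribution of $y$ to the mutual information, divided by $P(y)$, is therefore

$$\mathbb E[V\ln V]/\bar v-\ln\bar v\le\lambda(1-1/\bar v)-\ln\bar v\le\kappa(\gamma).$$

Now consider the channel on $[q]$ that outputs an $r$-subset, with weight $e^\gamma$ on the subsets containing the input and weight 1 on the others. The first inequality is then an equality. Under uniform input, $\bar v=1+(e^\gamma-1)r/q$, which can be made arbitrarily close to $\lambda$. Apply this with $\gamma'$ close to $\gamma$. ∎

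## 2 An Upper Bound for All Horizons in the Streaming Setting

**Problem setting.** Rows are i.i.d. from $D$ and arrive in blocks $B_1,B_2,\ldots$ of $m$ rows. A window has $w\ge2$ blocks; in the notation of [1], $w=1/c$ and $m=cn$. Put

$$X_i=(B_i,\ldots,B_{i+w-1}),\qquad Z_i=(B_{i+1},\ldots,B_{i+w-1}).$$

The same mechanism $M$ is run at every step, with fresh coins if it is randomized. Write $Y_i=M(X_i)$ and $G_t=(Y_1,\ldots,Y_t)$. The auxiliary information of [1] is $Z_t$.

**Notations and definitions.** For a protected row $S$, the map $priv$ returns $S$, and $alt$ overwrites $S$ with a value $s'$. Every $s'\in\mathcal A$ is allowed. Since rows are independent, CW-P for $S$ is exactly $(\epsilon,\delta)$-privacy of the channel from $S$ to $G_t$, given the auxiliary information if there is any.

A row of $B_k$ is *separated* at time $t$ if $k\le t-w+1$. Such a row shares no window with a row of $Z_t$. We consider two *covered cases*:

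- there is no auxiliary information, and $S$ is any row;
- the auxiliary information is $Z_t=z$ for any $z$, and $S$ is separated.

Let $P(y|z)=\Pr[Y_i=y\mid Z_i=z]$. Let $P_j(y|s,z)$ be the same probability, conditioned also on the $j$th row of $B_i$ being $s$.

**Assumptions.** Fix $\epsilon_0,\gamma>0$. We call $M$ *admissible* if the following hold.

1. For all $j,y,s,s',z$, we have $P_j(y|s,z)\le e^{\epsilon_0}P_j(y|s',z)$. Also $P(y|z)\le e^{\epsilon_0}P(y|z')$ whenever $z$ and $z'$ differ in one row.
2. For all $j,y,s,s',z,z'$, we have $P_j(y|s,z)\le e^\gamma P_j(y|s',z')$.

Assumption 1 is $(\epsilon_0,0)$-CW privacy of a single release. Assumption 2 is Assumption 3 of [1] for our $(priv,alt)$ pairs, and it implies the common-support assumption made there.

**Lemma 3.** *For every mechanism $M$ and every row $S$ of $B_k$,*

$$I(S;G_k,Z_k)\le I(Y_k;S,Z_k).$$

*Proof.* Let $I_k=I(G_k;Z_k)$ and $I_0=0$. Since the same mechanism is used at every step, $(Y_2,\ldots,Y_k,Z_k)$ has the law of $(G_{k-1},Z_{k-1})$. Hence $I_k\ge I_{k-1}$.

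The triple $(S,Z_k,Y_k)$ is a function of $Z_{k-1}$, the block $B_{k+w-1}$ and the coins of step $k$. The last two are independent of $(G_{k-1},Z_{k-1})$. Thus $I(G_{k-1};S,Z_k,Y_k)\le I_{k-1}$. Expanding $I(G_k;S,Z_k)$ in two ways gives

$$I_k+I(G_k;S\mid Z_k)=I(Y_k;S,Z_k)+I(G_{k-1};S,Z_k\mid Y_k)\le I(Y_k;S,Z_k)+I_{k-1}.$$

Use $I_k\ge I_{k-1}$ and the independence of $S$ and $Z_k$. ∎

**Theorem 1.** *Let $M$ satisfy Assumption 2. For every $t$ and every row $S$, we have $I(S;G_t)\le\kappa(\gamma)$. If $S$ is separated at time $t$, then also $I(S;G_t\mid Z_t=z)\le\kappa(\gamma)$ for every $z$.*

*Proof.* Let $S$ lie in $B_k$. The channel from $(S,Z_k)$ to $Y_k$ is $\gamma$-bounded, so Lemmas 2 and 3 give $I(S;G_k,Z_k)\le\kappa(\gamma)$.

The transcript $G_t$ is a function of $(G_k,Z_k)$, the blocks $B_{k+w},B_{k+w+1},\ldots$, and the coins used after step $k$. These blocks and coins are independent of $(S,G_k,Z_k)$, so data processing proves the first claim. If $k\le t-w+1$, the event $Z_t=z$ involves only these later blocks. Conditioning on it leaves the argument unchanged. ∎

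## 3 A Matching Lower Bound with Two Blocks

In this section, we construct mechanisms that attain Theorem 1. The obstacle is that $M$ has no memory and no clock. It sees a row for a bounded time, so it cannot apply a long code to the secrets directly.

We use the data as keys, and let the observer gradually learn those keys. Lemma 6 spends this knowledge at the optimal rate, using a different map at each step. Lemma 7 removes the need for a clock, and Lemma 8 extracts the keys from the rows.

Several tools are borrowed. We use random coding, random binning and typical sets [10], channel simulation from a shared codebook [11], the harmonic embezzling distribution [12], Kilian's randomization of permutation products [13], and geometric noise [14]. The recycling of keys is in the spirit of catalysis in resource theories [15].

**Notations and definitions.** Fix a channel $W$ with output alphabet $\mathcal V$. For a secret $S\sim D$, the *error* of a random variable $\hat V$ is the total variation distance between the law of $(S,\hat V)$ and the law $D(s)W_s(v)$.

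Let $\mathcal K$ be a finite group. A *$\gamma'$-step* is a randomized map $F(\alpha,\beta,s)$ of an *in-key* $\alpha\in\mathcal K$, an *out-key* $\beta\in\mathcal K$ and a secret $s$. We require that, for uniform $\alpha$, its output law $\Lambda(\cdot|\beta)$ does not depend on $s$, and that the channel $\Lambda$ is $\gamma'$-bounded.

A *protocol* is a sequence of $\gamma'$-steps $F_1,\ldots,F_L$. A run with *offsets* $d_1,\ldots,d_{L-1}\in\mathcal K$ is as follows. The keys $\alpha_1,\beta_1,\ldots,\beta_L$ are independent and uniform, and $\alpha_{i+1}=\beta_id_i$. The secrets $S_i$ are i.i.d. from $D$ and independent of the keys. The observer knows the offsets and sees every $F_i(\alpha_i,\beta_i,S_i)$.

The protocol has *mean error at most $\eta$* if, for every choice of offsets, the observer can compute values $\hat V_i$ whose errors for the $S_i$ average at most $\eta$.

Our key groups are direct products, and we call their factors *registers*. To *carry* a register is to publish its component of $\alpha^{-1}\beta$. This value is uniform when $\alpha$ is uniform. An observer who knows a register keeps knowing it through carries and offsets.

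### 3.1 Case of a time-varying protocol

We first simulate $W$ by permutations, at an entropy cost close to $I(D,W)$.

**Lemma 4.** *For every $\eta>0$, there are a finite set $\Omega$, a distribution $\nu$ on $\Omega$, permutations $(g_s)_{s\in\mathcal A}$ of $\Omega$, and a map $\psi:\Omega\to\mathcal V$ with the following property. If $S\sim D$ and $\omega\sim\nu$ are independent and $\omega'=g_S(\omega)$, then $\psi(\omega')$ has error at most $\eta$, and*

$$H(\omega')-H(\omega)\le I(D,W)+\eta.$$

*Proof.* By continuity, assume $W_s(v)=q_{sv}/q$ with positive integers $q_{sv}$. Let $\mu(j)\propto1/j$ on $[qn_0]$. Take $\Omega=\mathcal V\times[qn_0]$, let $\nu$ be $\mu$ placed on $\{v_0\}\times[qn_0]$ for a fixed $v_0$, and let $\psi$ be the first coordinate.

For $0\le b<n_0$, split $\{v_0\}\times\{bq+1,\ldots,(b+1)q\}$ into parts of sizes $q_{sv}$. Map the part labelled $v$ bijectively to $\{v\}\times\{bq_{sv}+1,\ldots,(b+1)q_{sv}\}$. This map is injective, so it extends to a permutation $g_s$. If it sends $(v_0,j)$ to $(v,i)$, then

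$$\frac{W_s(v)\mu(i)}{\mu(j)}=\frac{q_{sv}\,j}{q\,i}\ge\frac b{b+1}\ge1-\frac qj.$$

Hence the law of $g_s(\omega)$ is within $q\sum_j\mu(j)/j$ of $W_s\otimes\mu$ in total variation. This tends to 0 as $n_0\to\infty$, which proves the error bound.

Since $g_s$ is a permutation, $H(\omega')-H(\omega)=I(S;\omega')$. Given $S$, couple $\omega'$ with $\omega^*\sim W_S\otimes\mu$ so that the indicator $E$ of $\omega'\ne\omega^*$ satisfies $\Pr[E=1]\to0$. Then

$$I(S;\omega')\le I(S;\omega^*)+H(E)+\Pr[E=1]\ln|\mathcal A|=I(D,W)+o(1).\quad∎$$

Let $\mathsf C$ be a $\gamma'$-bounded channel whose mutual information under uniform input exceeds $\rho>0$. To *charge* a register, carry it, publish a fresh uniformly random function $f$ from its group to the inputs of $\mathsf C$, and publish one output of $\mathsf C$ on $f(\beta)$. Here $\beta$ is the register's component of the out-key.

**Lemma 5.** *Suppose a register of size at most $e^{N\rho}$ is charged in $N$ consecutive steps. The observer can find its final value with failure probability $o(1)$ as $N\to\infty$, uniformly in the group and the offsets.*

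*Proof.* Let $\beta_1,\ldots,\beta_N$ be the register's out-values. From the carries and offsets, the observer knows elements $e_i$ with $\beta_i=\beta_Ne_i$. Given the keys, the words $(f_i(xe_i))_{i\le N}$, indexed by the group elements $x$, form a codebook with independent uniform entries. The observer knows this codebook and receives the word of $\beta_N$ through $\mathsf C$. The rate is at most $\rho$, which is below the mutual information of $\mathsf C$ under uniform input. Shannon's random coding bound [10, Section 7.7] therefore gives vanishing failure probability. ∎

**Lemma 6.** *If $I(D,W)<\kappa(\gamma)$, there is $\gamma'<\gamma$ such that, for every $\eta>0$, some protocol of $\gamma'$-steps has mean error at most $\eta$.*

*Proof.* Choose $\theta>0$ with $\rho=I(D,W)+5\theta<\kappa(\gamma)$, and take $\gamma'$ and $\mathsf C$ from Lemma 2. Apply Lemma 4 with accuracy $\min\{\theta,\eta/3\}$. Write $h=H(\omega)$, $h'=H(\omega')$ and $h_0=\ln|\Omega|$, and let $\nu'$ be the law of $\omega'$. All of these stay fixed as $N\to\infty$. Put

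$$n_\Pi=(|\Omega|!)^N,\quad n_1=\lceil e^{N(h_0-h+\theta)}\rceil,\quad n_2=\lceil n_\Pi e^{N(h'-h_0+2\theta)}\rceil,\quad n_3=\lfloor e^{N\rho}\rfloor.$$

Both quantities under the ceilings are at least 1. So, for large $N$,

$$n_1n_2\le4n_\Pi e^{N(h'-h+3\theta)}\le4n_\Pi e^{N(\rho-\theta)}\le n_\Pi n_3.\tag{1}$$

The key has three registers: $\Pi\in\mathrm{Sym}(\Omega)^N$, $\mathsf R\in\mathbb Z_{n_2}$ and $\mathsf A\in\mathbb Z_{n_3}$. The first acts coordinatewise on $\Omega^N$, and its products are compositions. Define

$$\mathcal T=\{x\in\Omega^N\mid\nu^N(x)\le e^{-N(h-\theta/2)}\},\qquad\mathcal T'=\{x\in\Omega^N\mid\nu'^N(x)\ge e^{-N(h'+\theta)}\}.$$

By the law of large numbers, $\nu^N(\mathcal T)\to1$ and $\nu'^N(\mathcal T')\to1$. Also $|\mathcal T'|\le e^{N(h'+\theta)}$.

*The protocol.* First charge the pair $(\Pi,\mathsf A)$, as one register, for $N_0=\lceil\ln(n_\Pi n_3)/\rho\rceil=O(N)$ steps. Then run $r$ rounds, where $r$ is a constant chosen below. Each round has the following $N+2$ steps.

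1. **Load (one step).** Publish independent uniform words $u^1,\ldots,u^{n_1}\in\Omega^N$. With $x^j=\beta_\Pi(u^j)$, privately accept each index $j$ independently with probability $\nu^N(x^j)e^{N(h-\theta/2)}\mathbf 1[x^j\in\mathcal T]$. Let $j^*$ be the first accepted index, or 1 if there is none. By (1), the pair $(j^*,\beta_{\mathsf R})$ can be encoded in $\mathbb Z_{n_\Pi n_3}$. Identify $(\alpha_\Pi,\alpha_{\mathsf A})$ with an element of the same group, and publish the sum of the two.
2. **Work ($N$ steps).** In the $i$th of these steps, carry $\mathsf R$, charge $\mathsf A$, and publish $\sigma=\alpha_\Pi^{-1}g^{-1}\beta_\Pi$. Here $g$ equals $g_s$ in coordinate $i$, where $s$ is the current secret, and is the identity elsewhere.
3. **Unload (one step).** Carry $\Pi$ and $\mathsf A$. Publish a fresh uniformly random function $f:\mathrm{Sym}(\Omega)^N\to\mathbb Z_{n_2}$ and the value $\alpha_{\mathsf R}+f(\beta_\Pi)$.

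Each step publishes fresh coins, values masked by distinct registers of the in-key, and at most one output of $\mathsf C$. The input to $\mathsf C$ depends only on the out-key and the published coins. Hence every step is a $\gamma'$-step.

*The hidden state.* In each round, define a *label* $u\in\Omega^N$, starting from $u^{j^*}$. Whenever the $\Pi$ register is multiplied on the right by an offset, a carry value or a published $\sigma$, apply the inverse of that element to $u$. The *hidden state* is the current value of $\Pi$ applied to $u$.

Offsets and carries leave the hidden state unchanged. In a work step we have $\beta_\Pi=g\alpha_\Pi\sigma$, so the hidden state is moved by $g$.

The words $x^j$ are independent and uniform. Each is accepted with probability $\nu^N(\mathcal T)e^{-N(h_0-h+\theta/2)}$, so some index is accepted with probability $1-o(1)$. Given this, the initial hidden state $x$ has law $\nu^N(\cdot\mid\mathcal T)$. It is independent of the round's secrets $S_1,\ldots,S_N$.

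The final hidden state is $x'=(g_{S_i}(x_i))_{i\le N}$. Thus the joint law of $(S_i,x'_i)_{i\le N}$ is within $o(1)$ of that of $N$ independent copies of $(S,\omega')$.

*Decoding.* Consider three bad events in a round.

- The state $x'$ lies outside $\mathcal T'$. This has probability $o(1)$, as just shown.
- At the unload step, some $\pi\ne\beta_\Pi$ satisfies $\pi(u)\in\mathcal T'$ and $f(\pi)=f(\beta_\Pi)$, where $u$ is the final label. For any $u$, the number of $\pi$ with $\pi(u)\in\mathcal T'$ is $n_\Pi|\mathcal T'|e^{-Nh_0}\le n_2e^{-N\theta}$. Since $f$ is fresh, this event has probability at most $e^{-N\theta}$.
- The decoder of Lemma 5 fails for $\mathsf A$. This has probability $o(1)$.

These bounds are uniform in the offsets and do not assume that earlier decoding succeeded. Since $r$ is constant, with probability $1-o(1)$ no bad event occurs in any round and the initial charge is decoded correctly.

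In that case, the observer knows $(\Pi,\mathsf A)$ at the start of every round, by induction. Indeed, this knowledge unmasks $j^*$ and $\mathsf R$ at the load step. The observer then tracks the label and $\mathsf R$, and unmasks $f(\beta_\Pi)$ at the unload step. This identifies $\beta_\Pi$. The work steps have also revealed $\mathsf A$, so the next round can begin.

In each round the observer therefore learns $x'=\beta_\Pi(u)$, and outputs $\psi(x'_i)$ for the $i$th work step. Its error is at most $\eta/3+o(1)$. The other steps form a fraction at most $(N_0+2r)/(rN)$ of the protocol. Choose $r$ so that this is at most $\eta/3$ for large $N$, and then take $N$ large. ∎

### 3.2 Case of a single repeated mechanism

Given one step $F$, its *ideal run* of length $T$ publishes $F(K_i,K_{i+1},S_i)$ for $i\le T$. Here the keys $K_i$ are uniform, the secrets $S_i$ have law $D$, and all of them are independent.

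**Lemma 7.** *Suppose a protocol of $\gamma'$-steps has mean error at most $\eta$. Then there are a single $\gamma'$-step $F$ and integers $k\le T$ such that some function of the ideal run of $F$ has error at most $2\eta$ for $S_k$.*

*Proof.* Let the protocol be $F_1,\ldots,F_L$ over $\mathcal K$. A key of $F$ consists of $L+1$ stacks. Each stack has $T$ cells with values in $\mathcal K$, and depth 1 is the top. To *link* an in-key cell of value $x$ to an out-key cell of value $x'$ is to publish $x^{-1}x'$.

The step $F$ chooses and publishes a uniform *type* $i\in[L]$. It publishes $F_i(\alpha,\beta,s)$, where $\alpha$ is the top cell of stack $i$ in the in-key and $\beta$ is the top cell of stack $i+1$ in the out-key. It also makes these links:

- in stack $i$, from depth $j+1$ to depth $j$, for $j<T$;
- in stack $i+1$, from depth $j$ to depth $j+1$, for $j<T$;
- in every other stack, from each depth to the same depth.

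No in-key cell is used twice. For a uniform in-key, the link values are therefore independent, uniform, and independent of the output of $F_i$. So $F$ is a $\gamma'$-step.

Regard a step of type $i$ as popping stack $i$ and pushing onto stack $i+1$, with all stacks initially empty. No pushed item falls off the bottom within $T$ steps. If a step of type $i\ge2$ finds stack $i$ nonempty, match it with the step that pushed the top item. The matches partition the steps into paths of consecutive types. Call a path *complete* if it runs from type 1 to type $L$.

Condition on all types and all link values. Linked cells form disjoint chains. The first values of the chains are independent, uniform, and independent of the secrets. Along a complete path, the keys $\alpha_1,\beta_1,\ldots,\beta_L$ lie in different stacks, hence in different chains. Moreover, $\alpha_{i+1}$ lies in the chain of $\beta_i$, so $\beta_i^{-1}\alpha_{i+1}$ is a known product of link values. A complete path is thus a run of the protocol with known offsets, and its steps can be decoded with total error at most $L\eta$.

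It remains to count the other steps. For $2\le i\le L$, let $\Sigma_i(\tau)$ be the number of steps of type $i-1$ minus the number of type $i$, among the first $\tau\ge0$ steps. Stack $i$ has $u_i=\max_{\tau\le T}(-\Sigma_i(\tau))$ unmatched pops, and $\Sigma_i(T)+u_i$ items left at the end. Since $\Sigma_i$ is a martingale with increments at most 1 in absolute value, Doob's inequality gives

$$\mathbb E\max_{\tau\le T}|\Sigma_i(\tau)|\le2\sqrt T.$$

Every incomplete path begins with one of these unmatched pops or ends with one of these leftover items. The expected number of steps on incomplete paths is therefore at most $6L^2\sqrt T$.

By convexity of total variation, the $T$ errors sum to at most $T\eta+6L^2\sqrt T$. For large $T$, one of them is at most $2\eta$. ∎

**Lemma 8.** *Let $F$ be a $\gamma'$-step with $\gamma'<\gamma$, and fix $T$ and $\eta>0$. There are $m$ and a deterministic admissible $M$ that reads only the two oldest blocks and has the following property. If $S_i$ is the first row of $B_i$, then $(S_i,Y_i)_{i\le T}$ is within $\eta$ in total variation of the secrets and outputs of the ideal run of $F$.*

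*Proof.* Number the keys $0,\ldots,Q-1$. For $x\in\mathbb Z_{Q\ell}$, represented in $\{0,\ldots,Q\ell-1\}$, let $K(x)=\lfloor x/\ell\rfloor$. Let $\xi$ be an integer with $\Pr[\xi=j]\propto e^{-\epsilon_0|j|/2}$, and define

$$F'(x,x',s)=F(K(x),K(x'+\xi),s).$$

For uniform $x'$, we have $\Pr[K(x'+\xi)\ne K(x')]\le\mathbb E|\xi|/\ell$. Fix $\ell$ so that this is at most $\eta/(2T)$.

For uniform $x$, the output law of $F'$ is $\Lambda'(y|x')=\mathbb E\,\Lambda(y|K(x'+\xi))$. This channel is $\gamma'$-bounded. Its probabilities change by a factor of at most $e^{\epsilon_0/2}$ when $x'$ changes by 1.

Fix a small $\zeta>0$. The map $F'$ is a finite stochastic matrix. Round its entries to multiples of $1/\ell'$, keeping zero entries and row sums. For large $\ell'$, each entry changes by a factor within $e^{\pm\zeta}$. The rounded matrix is realized by a deterministic function $F''(x,x',s,r)$ with $r$ uniform in $\mathbb Z_{\ell'}$.

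Fix $s_0\in\mathcal A$, and split rows $2,\ldots,m$ of each block into two halves. Let $x_i$ count the occurrences of $s_0$ in the first half of $B_i$, modulo $Q\ell$. Let $r_i$ count them in the second half, modulo $\ell'$. Define

$$M(X_i)=F''(x_i,x_{i+1},S_i,r_i).$$

Since $0<D(s_0)<1$, a binomial count modulo a fixed integer tends to the uniform distribution. For large $m$, the probabilities of $(x_i,r_i)$ are therefore within a factor $e^{\pm\zeta}$ of uniform, even given $S_i$ and any one further row. It follows that $P_j(y|s,z)$ and $P(y|z)$ are within a factor $e^{\pm2\zeta}$ of $\Lambda'(y|x_{i+1})$.

Changing one row of $z$ changes $x_{i+1}$ by at most 1. So both assumptions hold once $4\zeta\le\min\{\epsilon_0/2,\gamma-\gamma'\}$. The distance to the ideal run is at most $\eta/2+O(T\zeta)$, which is below $\eta$ for small $\zeta$. ∎

**Theorem 2.** *Fix $D$, $w\ge2$ and $\epsilon_0,\gamma,\eta>0$, and let $I(D,W)\le\kappa(\gamma)$. There are a block size $m$, a deterministic admissible $M$ reading only two blocks, a time $t$, a separated row $S$ and a function $\phi$ such that, for all $s$ and $z$, the law of $\phi(G_t)$ given $S=s$ and $Z_t=z$ is within $\eta$ of $W_s$ in total variation. The same holds without conditioning on $Z_t$.*

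*Proof.* Mixing $W$ slightly with a constant channel, we may assume $I(D,W)<\kappa(\gamma)$. Apply Lemmas 6, 7 and 8 with accuracy $\eta'=\eta\min_sD(s)/3$. We obtain a function of $G_T$ with error at most $3\eta'$ for the first row $S$ of some block $B_k$, where $k\le T$. Given $S=s$, its law is within $3\eta'/D(s)\le\eta$ of $W_s$.

Take $t=T+w-1$. Then $S$ is separated, and $(S,G_T)$ is independent of $Z_t$. ∎

## 4 The Optimal Composition Theorem

In this section, we combine the two bounds and then show that the restrictions in Theorem 1 are needed.

**Theorem 3.** *Fix $D$, $w\ge2$ and $\epsilon_0,\gamma>0$. For $s\ne s'$, take the union of the regions of $G_t$ for the pair $(s,s')$, over all block sizes, admissible mechanisms, horizons and covered cases. Its closure is $R^*_{s,s'}$.*

*Consequently, for $\epsilon\ge0$, the least $\delta$ for which every such composition is $(\epsilon,\delta)$-CW private is*

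$$\delta^*(\epsilon)=\max_{s\ne s'}\ \max\{a-e^\epsilon b\mid J_{s,s'}(a,b)\le\kappa(\gamma)\}.$$

*In particular, $\delta^*$ does not depend on $\epsilon_0$ or $w$.*

*Proof.* Theorem 1 and Lemma 1 place every region inside the closed set $R^*_{s,s'}$. By Lemma 1, each point of $R^*_{s,s'}$ comes from a test on a channel with $I(D,W)\le\kappa(\gamma)$. Apply that test to the function $\phi(G_t)$ of Theorem 2, and let $\eta\to0$. ∎

**Corollary 1.** *Let $p=\min_sD(s)$.*

1. *We have $\delta^*(0)\le\gamma/\sqrt{8p}$. For every $\epsilon>0$,*
$$\min\Big\{1,\frac{\kappa(\gamma)}{H(D)}\Big\}\le\delta^*(\epsilon)\le\frac{\gamma^2}{4p\tanh(\epsilon/2)}.$$
2. *For fair bits and $\epsilon>0$, let $\tau\in(0,1)$ solve $(1-\tau)(1+\tau)^{e^\epsilon}=1$. Then $\delta^*(\epsilon)\le\gamma^2/(4\ln(1+\tau))$. For fixed $\epsilon$, the ratio of the two sides tends to 1 as $\gamma\to0$.*
3. *In the covered cases, admissible mechanisms can reveal a row with probability arbitrarily close to 1 if and only if $H(D)\le\kappa(\gamma)$. For fair bits, the threshold is $\gamma\approx2.45$.*

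*Proof.* Put $f(a,b)=a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}\ge0$. Then

$$J_{s,s'}(a,b)\ge p\,[f(a,b)+f(1-a,1-b)],$$

with equality for fair bits. Pinsker's inequality gives $f(a,b)\ge(a-b)^2/(2(a+b))$. So the bracket is at least $(a-b)^2$. When $a\ge e^\epsilon b$, it is also at least $\frac12(a-b)\tanh(\epsilon/2)$. With $\kappa(\gamma)\le\gamma^2/8$, this proves the upper bounds in part 1. For the lower bound, apply Theorem 2 to the erasure channel that reveals the row with probability $\min\{1,\kappa(\gamma)/H(D)\}$.

For part 2, Gibbs' inequality gives

$$f(a,b)\ge a\ln(1+\tau)+b\ln(1-\tau)=(a-e^\epsilon b)\ln(1+\tau),$$

with equality when $a:b=(1+\tau):(1-\tau)$. Hence $\delta^*(\epsilon)\le2\kappa(\gamma)/\ln(1+\tau)$. Along that ray, $f(1-a,1-b)=O(a^2)$ as $a\to0$, so the bound is attained asymptotically.

Part 3 follows from Theorem 2 for the identity channel, and from Theorem 1 with Fano's inequality. ∎

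**Why the restrictions are needed.** Take fair-bit rows and $\epsilon_0=\gamma$. Let $S_i$ be the first row of $B_i$, and let $K_i$ be the XOR of its second and third rows. Let $\mathrm{RR}$ flip a bit with probability $1/(1+e^\gamma)$. Consider two rules:

$$\text{Save: }Y_i=(K_i\oplus K_{i+1},\ \mathrm{RR}(K_{i+1})),\qquad\text{Spend: }Y_i=(K_i\oplus S_i,\ \mathrm{RR}(S_i)).$$

Condition on $Z_i$ and any one row of $B_i$. Under either rule, the first output bit is uniform and independent of the second. The second is 1 with probability between $1/(1+e^\gamma)$ and $e^\gamma/(1+e^\gamma)$. So a mechanism that selects the rule by a published coin, or as a function of $Z_i$, is admissible.

Suppose steps $1,\ldots,k-1$ use Save and step $k$ uses Spend. The first bits determine $K_i\oplus S_k$ for all $i\le k$. The second bits then give $k$ independent randomized responses of $S_k$. This has three consequences.

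1. *A positive $\delta$ is needed.* Select the rule by a published fair coin. The event that the above pattern occurs and all $k$ responses equal 1 has likelihood ratio $e^{k\gamma}$, with or without conditioning on $Z_t$. At $k=t$ this equals the bound $\epsilon_0+(t-1)\gamma$ of [1]. At $k=t-w+1$ it gives linear growth for a separated row.
2. *The mechanism must be the same at every step.* If the pattern can be prescribed, a majority vote recovers $S_k$ with probability tending to 1 as $k\to\infty$, for every $\gamma>0$.
3. *Separation is needed for worst-case auxiliary values.* Add $t$ further rows to each block, and use Spend exactly when those rows of the window's newest block are all 1. For $t-w+2\le k\le t$, choose $z$ so that this holds in $B_{k+w-1}$ and in no other block of $Z_t$. Given $Z_t=z$, the pattern occurs with probability at least $1-t2^{-t}$. So $S_k$ is recovered with probability tending to 1 as $t\to\infty$.

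Theorem 3 optimizes over the block size and the horizon. It does not determine the optimal region when either is fixed.
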